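# Regularizing effect of truncated Conjugate Gradients in an Inexact Infeasible Interior Point method for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Interior Point method of Bellavia and Pieraccini accepts any residual that is small relative to the complementarity gap, and its convergence proof assumes bounded iterates. We show that its behavior depends on which admissible residual is produced. Arbitrary residuals can make it stall. Exact directions, with the explicit steplength of the original analysis, can drive the dual iterates arbitrarily far from the solution set. Truncated Conjugate Gradients, in exact arithmetic and with forcing terms bounded away from zero, avoid both defects. With the zero initial guess, the gap and the distance to the dual solution set tend to zero R-linearly, and the multipliers grow at most logarithmically in the inverse gap. This holds for solvable problems whose primal feasible set is bounded or contains a positive definite matrix, and for any solvable problem if the starting point is dual feasible. With a different initial guess and the explicit steplength, convergence is R-linear and the multipliers are bounded on every solvable problem.

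**Key words.** Inexact interior point; Semidefinite programming; Conjugate Gradients; Slater condition.

## 1. Introduction

We are concerned with the pair of Semidefinite Programs (SDP)

$$
v_P=\inf\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad v_D=\sup\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}. \tag{1.1}
$$

Here $\mathcal AX=(A_i\bullet X)_{i=1}^m$, the matrices $C,A_1,\dots,A_m$ are symmetric of order $n$, and the $A_i$ are linearly independent. We call (1.1) *solvable* if it has a feasible triple $(X^*,y^*,S^*)$ with $X^*\bullet S^*=0$. In that case $Y^*$ denotes the set of optimal vectors $y$.

Bellavia and Pieraccini [2] carried the infeasible method of Kojima, Megiddo and Mizuno [10] over to SDP, allowing a residual $r_k$ in the Schur complement equation with

$$
\|r_k\|\le\eta_k\,X_k\bullet S_k. \tag{1.2}
$$

They proved that $X_k\bullet S_k\to0$ provided that $\{(X_k,S_k)\}$ is bounded. Their motivation is the use of Krylov solvers, but their analysis sees the solver only through (1.2).

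Other analyses avoid the boundedness assumption by changing the method. Zhou and Toh [17] impose a tighter tolerance and obtain $O(n^2\ln(1/\varepsilon))$ iterations. Pougkakiotis and Gondzio [12] add proximal regularization, and Dexter et al. [5] correct the direction so as to cancel the residual. Conjugate Gradient (CG) directions are analyzed in [1] for a dual feasible barrier method. Zanetti and Gondzio [15] design a stopping rule for CG, and their partial complexity analysis again assumes bounded iterates.

Unbounded iterates are a real possibility. Without a strictly feasible primal point, the multipliers diverge if infeasibility decreases faster than the gap. The known remedy is to force the two to decrease at the same rate [7, 11].

In this paper we ask whether it matters *which* residual satisfying (1.2) is produced. The answer separates three cases.

- **Arbitrary residuals.** On every problem with a nonempty bounded primal feasible set, the method can stall from all sufficiently large standard starting points, if the forcing terms are bounded away from zero (Proposition 4.1).
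- **Zero residual.** With the explicit steplength of [2], the multipliers grow at least like a power of the inverse gap whenever the primal problem is feasible but not strictly feasible. On an explicit solvable problem, $\operatorname{dist}(y_k,Y^*)\to\infty$ (Proposition 4.2).
- **The residual of truncated CG.** Let CG start from zero and stop as soon as (1.2) holds, with forcing terms bounded away from zero. Suppose that the problem is solvable, and that the primal feasible set is bounded, or contains a positive definite matrix, or that the starting point is dual feasible. Then the gap and $\operatorname{dist}(y_k,Y^*)$ tend to zero R-linearly, and $\|y_k\|$ grows at most logarithmically in the inverse gap (Theorem 4.1).

With another initial guess for CG and the explicit steplength, solvability alone gives R-linear convergence and *bounded* multipliers (Theorem 4.2). Thus truncation can make the method converge where exact solves do not, with no regularization term and no coupling of the two rates.

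The orthogonality of CG residuals [9] is a standard tool for truncated Newton methods [4, 6]. Early stopping is also a classical regularization device for ill-posed problems; see Hanke [8]. We borrow both ideas. To our knowledge, their consequences for the dual iterates of an infeasible Interior Point method are new.

Section 2 recalls the method, and section 3 describes the CG directions. Section 4 contains the convergence analysis. Section 5 discusses other solvers and the limits of the results. An error bound is proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a positive definite operator $P$, we set $\|u\|_P^2=\langle u,Pu\rangle$. The letter $c$ denotes positive constants that may change from line to line. They may depend on the data, the starting point and the parameters, but not on the iteration index $k$, which we often omit.

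## 2. Preliminary discussion

Given an iterate $(X,y,S)$ with $X,S\succ0$ and a centering parameter $\sigma$, let

$$
\mu=X\bullet S/n,\qquad r_p=b-\mathcal AX,\qquad R_d=C-S-\mathcal A^*y,\qquad T=\sigma\mu S^{-1}-X,
$$

$$
WU=\tfrac12(XUS^{-1}+S^{-1}UX),\qquad M=\mathcal AW\mathcal A^*,\qquad d=b-\sigma\mu\mathcal AS^{-1}+\mathcal AWR_d.
$$

The operators $W$ and $M$ are positive definite, and $WS=X$. The inexact HRVW/KSH/M direction used in [2] is given by

$$
M\Delta y=d+r,\qquad \Delta S=R_d-\mathcal A^*\Delta y,\qquad \Delta X=T-W\Delta S. \tag{2.1}
$$

It satisfies

$$
\mathcal A(X+\Delta X)=b+r,\qquad \mathcal A^*(y+\Delta y)+S+\Delta S=C,\qquad X\bullet\Delta S+\Delta X\bullet S=(\sigma-1)n\mu. \tag{2.2}
$$

All variables move with a common steplength $\alpha_k$. Hence $R_d^{(k)}=\nu_kR_d^{(0)}$, where $\nu_k=\prod_{j<k}(1-\alpha_j)$.

Given $\hat\gamma,\beta\in(0,1)$, put $\gamma_1=\min\{\hat\gamma,\lambda_{\min}(X_0S_0)/\mu_0\}$ and $\gamma_2=\min\{\hat\gamma,n\mu_0/\|r_p^{(0)}\|\}$. Quotients with zero denominator are read as $+\infty$. The iterates must satisfy

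$$
\lambda_{\min}(X_kS_k)\ge\gamma_1\mu_k,\qquad \gamma_2\|r_p^{(k)}\|\le n\mu_k,\qquad \|R_d^{(k)}\|_F\le\|R_d^{(0)}\|_F\,\mu_k/\mu_0, \tag{2.3}
$$

$$
\mu_{k+1}\le(1-(1-\beta)\alpha_k)\mu_k. \tag{2.4}
$$

As in [2], we assume throughout that, for a fixed $\theta>0$,

$$
\eta_k\in[0,1),\qquad \sigma_k-\gamma_2\eta_k\ge\theta,\qquad \beta-\sigma_k\ge\theta. \tag{2.5}
$$

Let $B$ be the symmetric part of $S^{1/2}\Delta X\Delta S\,S^{-1/2}$, and let $N=\|\Delta X\|_{W^{-1}}^2+\|\Delta S\|_W^2$. The following facts require no boundedness assumption.

**Proposition 2.1** ([2, Propositions 4.1 and 4.2, and (4.21), (4.22), (4.30)]; see also [16]). *Assume (1.2), (2.3) and (2.5), and let*

$$
\hat\alpha_k=\min\left\{1,\ \frac{1-\gamma_1}{1+\gamma_1}\frac{\sigma\mu}{\|B\|_F},\ \frac{n\mu\min\{\sigma-\gamma_2\eta,\ \beta-\sigma\}}{|\Delta X\bullet\Delta S|}\right\}.
$$

*The step $\hat\alpha_k$ gives an iterate satisfying (2.3) and (2.4), whose matrices are positive definite if its gap is nonzero. Moreover, $\|B\|_F\le\frac12\sqrt{n/\gamma_1}\,N$ and $|\Delta X\bullet\Delta S|\le N/2$.*

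We call a step $\alpha_k\in[\hat\alpha_k,1]$ *admissible* if it preserves positive definiteness and satisfies (2.3) and (2.4). Lemma 4.2 below shows that the gap stays positive after the step $\hat\alpha_k$, so this step is always admissible. We consider the infinite sequence generated with admissible steps.

## 3. Inexact search directions

Let $w_0=0,w_1,\dots$ be the CG iterates for $Mw=f$ in exact arithmetic, and let $s_i=f-Mw_i$. Recall from [9] that the $s_i$ are mutually orthogonal and that $w_i\in\mathcal K_i:=\operatorname{span}\{s_0,\dots,s_{i-1}\}$. The next lemma shows that an iterate is short as long as all the *earlier* residuals are large.

**Lemma 3.1.** *Let $\tau>0$ and assume that $\|s_i\|>\tau$ for all $i<j$. Then*

$$
\|w_j\|_M^2=f^Tw_j,\qquad \tau\|w_j\|\le\sqrt m\,f^Tw_j, \tag{3.1}
$$

*and, for every $z\in\mathbb R^m$,*

$$
\|w_j\|\le\sqrt m\left(2\|z\|+\tau^{-1}\|f-Mz\|_{M^{-1}}^2\right). \tag{3.2}
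$$

*Proof.* The equality in (3.1) says that $s_j^Tw_j=0$. For $i<j$, orthogonality gives

$$
s_i^Tw_j=(s_i-s_j)^T(w_j-w_i)=\|w_j-w_i\|_M^2.
$$

The vectors $s_i/\|s_i\|$, $i<j$, form an orthonormal basis of $\mathcal K_j$. Hence $j\le m$ and

$$
\|w_j\|^2=\sum_{i<j}\left(\frac{\|w_j-w_i\|_M^2}{\|s_i\|}\right)^2. \tag{3.3}
$$

Since $w_j-w_i$ is $M$-orthogonal to $w_i$, we have $\|w_j-w_i\|_M^2\le\|w_j\|_M^2$. This proves (3.1).

Now let $\bar w=M^{-1}f$ and $a_i=\|\bar w-w_i\|_M=\|s_i\|_{M^{-1}}$. The vector $\bar w-w_j$ is $M$-orthogonal to $\mathcal K_j$, so $\|w_j-w_i\|_M\le a_i$. Further,

$$
a_i^2=s_i^T(\bar w-w_i)=s_i^Tz+s_i^TM^{-1}(f-Mz)\le\|s_i\|\|z\|+a_i\|f-Mz\|_{M^{-1}}.
$$

Therefore $a_i^2\le2\|s_i\|\|z\|+\|f-Mz\|_{M^{-1}}^2$, and (3.3) yields (3.2). □

We study the following instances of the method of [2].

**IIP-CG Method**

0. Choose $X_0,S_0\succ0$, $y_0\in\mathbb R^m$, $\underline\eta>0$, and one of the options (Z) and (R).
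1. For $k=0,1,\dots$:
   - 1.1. Choose $\sigma_k$ and $\eta_k\ge\underline\eta$ satisfying (2.5).
   - 1.2. Apply CG to $M_k\Delta y=d_k$, starting from $\Delta y=0$ under option (Z), or from $\Delta y=y_0-y_k$ under option (R). Return the first iterate satisfying (1.2), which may be the initial guess.
   - 1.3. Compute $\Delta S$ and $\Delta X$ from (2.1), and take an admissible step.

Option (Z) is the usual one. Under option (R), the search for the new multiplier $y_k+\Delta y$ restarts from $y_0$ at every iteration.

## 4. Convergence

We begin with four lemmas that hold for any residuals satisfying (1.2). We then examine arbitrary and exact directions, and finally the two CG options.

**Lemma 4.1.** *For every symmetric $U$ we have $\|U\|_W\le\|X\|\|U\|_F/\sqrt{\gamma_1\mu}$. If $U\succeq0$, then*

$$
\|U\|_W\le\frac{U\bullet X}{\sqrt{\gamma_1\mu}},\qquad \|U\|_{W^{-1}}\le\frac{U\bullet S}{\sqrt{\gamma_1\mu}}.
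$$

*The $W^{-1}$-norms of $X$, $\mu S^{-1}$ and $T$ are at most $\sqrt{n\mu/\gamma_1}$, and*

$$
0\le N\le n\mu/\gamma_1-2\Delta X\bullet\Delta S. \tag{4.1}
$$

*Proof.* We have $\|U\|_W^2=\operatorname{tr}(XUS^{-1}U)$, and (2.3) gives $X\succeq\gamma_1\mu S^{-1}$. Hence

$$
\gamma_1\mu\operatorname{tr}(S^{-1}US^{-1}U)\le\|U\|_W^2\le\operatorname{tr}(XUXU)/(\gamma_1\mu).
$$

Inverting the operators in the left inequality gives $\|U\|_{W^{-1}}^2\le\operatorname{tr}(SUSU)/(\gamma_1\mu)$. The bounds for $U$ and for $\mu S^{-1}$ follow.

Since $W^{-1}X=S$, we get $\|X\|_{W^{-1}}^2=n\mu$ and

$$
\|T\|_{W^{-1}}^2\le n\mu(\sigma^2/\gamma_1-2\sigma+1)\le n\mu/\gamma_1.
$$

Finally, $\Delta X+W\Delta S=T$ gives $N=\|T\|_{W^{-1}}^2-2\Delta X\bullet\Delta S$. □

Define

$$
\kappa=2\theta\sqrt{\gamma_1}\,\frac{1-\gamma_1}{1+\gamma_1},\qquad \omega=\frac{2\gamma_1\theta}{1+\gamma_1}.
$$

Since $2\theta<1$ by (2.5), we have $\kappa<1$ and $\omega<1/2$.

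**Lemma 4.2.** *Every admissible step satisfies*

$$
1\le\alpha_k\left(1+\frac{\sqrt n\,N_k}{\kappa\mu_k}\right). \tag{4.2}
$$

*If $\alpha_k=\hat\alpha_k$, then*

$$
\mu_{k+1}\ge(1-\alpha_k+\omega\alpha_k)\mu_k. \tag{4.3}
$$

*Proof.* Proposition 2.1 gives $\hat\alpha_k\ge\min\{1,\kappa\mu/(\sqrt nN)\}$, which implies (4.2). By (2.2),

$$
n\mu_{k+1}=(1-\alpha+\alpha\sigma)n\mu+\alpha^2\Delta X\bullet\Delta S.
$$

For $\alpha=\hat\alpha_k$ we have $\alpha|\Delta X\bullet\Delta S|=\alpha|\operatorname{tr}B|\le\alpha n\|B\|_F\le\frac{1-\gamma_1}{1+\gamma_1}\sigma n\mu$. Since $\sigma\ge\theta$, (4.3) follows. □

Let $t_k=\ln(\mu_0/\mu_k)$ and $\delta_j=1-\mu_j/\mu_{j-1}$.

**Lemma 4.3.** *For every $\zeta\in(0,1]$,*

$$
\alpha_k\mu_k\le\frac{\mu_k-\mu_{k+1}}{1-\beta},\qquad (1-\beta)\sum_{j<k}\alpha_j\le\sum_{j=1}^k\delta_j\le t_k,\qquad \sum_{j\ge1}\delta_j\mu_j^\zeta\le\frac{\mu_0^\zeta}{\zeta}.
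$$

*Every nonnegative sequence $\{\Phi_j\}$ satisfies*

$$
\sum_{j<k}\frac{\Phi_j-\Phi_{j+1}}{\mu_j}\le\frac{\Phi_0}{\mu_0}+\sum_{j=1}^{k-1}\delta_j\frac{\Phi_j}{\mu_j}. \tag{4.4}
$$

*Proof.* Use (2.4) and the inequalities $1-x\le-\ln x$ and $\zeta(1-x)\le1-x^\zeta$, with $x=\mu_j/\mu_{j-1}$. Inequality (4.4) follows by summation by parts. □

The last lemma adapts the usual orthogonality argument for infeasible methods [16] to the presence of a residual.

**Lemma 4.4.** *Let $\hat X$ and $(\hat y,\hat S)$ be feasible for (1.1), and let $G_k=\hat X\bullet S_k+X_k\bullet\hat S$. Then*

$$
G_{k+1}=(1-\alpha_k)G_k+\alpha_k\left[\hat X\bullet\hat S+\sigma n\mu+\Delta X\bullet\Delta S+r^T(y_k+\Delta y-\hat y)\right]. \tag{4.5}
$$

*Proof.* Put $X^+=X+\Delta X$ and $S^+=S+\Delta S$. By (2.2),

$$
(X^+-\hat X)\bullet(S^+-\hat S)=-r^T(y+\Delta y-\hat y),\qquad X^+\bullet S^+=\sigma n\mu+\Delta X\bullet\Delta S.
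$$

So the bracket in (4.5) equals $\hat X\bullet S^++X^+\bullet\hat S$, and the claim follows by linearity. □

### 4.1. Arbitrary and exact directions

A *standard starting point* has $X_0=S_0=\rho I$ and $y_0=0$.

**Proposition 4.1.** *Assume that $Z=\mathcal A^*u$ is positive semidefinite and nonzero for some $u$, and that $\eta_k\ge\underline\eta>0$. For every sufficiently large $\rho$, there are residuals satisfying (1.2) such that the method, run from the standard starting point with any admissible steps, has $\mu_k>\mu_0/2$ for all $k$.*

*Proof.* Let $\bar r=-b-\rho\mathcal AI$. Take $\rho$ so large that $\|\bar r\|\le\underline\eta n\rho^2/2$ and $C\ne\rho I$. As long as $\mu_k>\mu_0/2=\rho^2/2$, the choice $r_k=\bar r$ satisfies (1.2). With this choice, (2.2) gives by induction

$$
\mathcal AX_{k+1}=(2\nu_{k+1}-1)\rho\,\mathcal AI.
$$

Thus $0<Z\bullet X_{k+1}=(2\nu_{k+1}-1)\rho\operatorname{tr}Z$, so that $\nu_{k+1}>1/2$. The last condition in (2.3) then gives $\mu_{k+1}\ge\nu_{k+1}\mu_0>\mu_0/2$. □

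If the primal feasible set is nonempty and bounded, no nonzero $U\succeq0$ has $\mathcal AU=0$. By separation, $\mathcal A^*u\succ0$ for some $u$, so Proposition 4.1 applies. In particular, strict feasibility of both problems cannot replace the boundedness assumption of [2].

For exact directions we use a chain of constraints of the kind familiar from [13]:

$$
\min\ 0\quad\text{s.t.}\quad X_{11}=1,\quad X_{ii}+2X_{i-1,n}=0\ \ (2\le i\le n-1),\quad X_{nn}=0,\quad X\succeq0. \tag{4.6}
$$

Its only feasible point is $e_1e_1^T$. A dual slack has $S_{ii}=-y_i$ for all $i$, and $S_{i-1,n}=-y_i$ for $2\le i\le n-1$. Optimality means $y_1=0$, and $S\succeq0$ then forces $y_2=\dots=y_{n-1}=0$ in turn. So (4.6) is solvable, with $Y^*=\{-te_n:t\ge0\}$.

Part (a) below is a quantitative form of the divergence described in [7].

**Proposition 4.2.** *Let $r_k=0$ and $\alpha_k=\hat\alpha_k$ for all $k$.*

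*(a) If the primal problem is feasible but not strictly feasible, then $\|S_k\|\ge c\,\mu_k^{-\omega/(1-\omega)}$.*

*(b) Consider (4.6) with a standard starting point, $\rho\ge1$, and $n$ so large that $2^{2-n}<\omega$. Then $\mu_k\to0$ and $\operatorname{dist}(y_k,Y^*)\to\infty$.*

*Proof.* By (4.3), $(1-\alpha_k)^{1-\omega}\le1-(1-\omega)\alpha_k\le\mu_{k+1}/\mu_k$. Hence

$$
\nu_k\le(\mu_k/\mu_0)^{1/(1-\omega)}. \tag{4.7}
$$

Since the directions are exact, we also have $r_p^{(k)}=\nu_kr_p^{(0)}$.

(a) By separation, there is $u$ with $b^Tu=0$ such that $Z=\mathcal A^*u$ is positive semidefinite and nonzero. Using $X_k\succeq\gamma_1\mu_kS_k^{-1}$, we get

$$
\nu_kZ\bullet X_0=Z\bullet X_k\ge\gamma_1\mu_k\operatorname{tr}Z/\|S_k\|.
$$

Now apply (4.7).

(b) Here $\gamma_1=\hat\gamma$, so $\omega$ does not depend on $n$. The convergence $\mu_k\to0$ follows from [2, Theorem 4.1], applied with $X^*=e_1e_1^T$ and $S^*=0$. At iteration $k$ we have $X_{11}\le\rho$ and $X_{nn}=\nu\rho$, and for $2\le i\le n-1$,

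$$
X_{ii}=\nu\rho-2X_{i-1,n}\le\nu\rho+2\sqrt{\nu\rho\,X_{i-1,i-1}}.
$$

Induction on $i$ gives $X_{ii}\le c\,\nu^{1-2^{1-i}}$. Since $S\succeq\gamma_1\mu X^{-1}$, (4.7) yields

$$
S_{n-1,n-1}\ge\frac{\gamma_1\mu}{X_{n-1,n-1}}\ge c\,\mu^{-(\omega-2^{2-n})/(1-\omega)}\to\infty.
$$

Now $S_{n-1,n-1}$ equals $\nu\rho$ minus the $(n-1)$st component of $y_k$. That component vanishes on $Y^*$, which proves the claim. □

### 4.2. Convergence with option (Z)

We replace the assumption on the iterates by one on the problem and the starting point.

**A.** The primal problem is feasible, and at least one of the following holds:

1. the primal feasible set is bounded;
2. the starting point is dual feasible;
3. the problem is solvable and has a primal feasible point $\hat X\succ0$.

Case 1 includes all feasible problems in which the constraints fix $\operatorname{tr}X$. Cases 1 and 2 need no primal Slater condition.

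Under option (Z), Lemma 3.1 with $\tau=\eta n\mu$ gives, for $Q=d^T\Delta y$,

$$
\|\Delta y\|_M^2\le Q,\qquad \mu\|\Delta y\|\le c\,Q. \tag{4.8}
$$

Apart from (1.2), these are the only properties of the solver used in this subsection.

**Proposition 4.3.** *Under assumption A and option (Z),*

$$
\chi:=\sup_k\|X_k\|\,\|R_d^{(k)}\|_F/\mu_k<\infty.
$$

*Proof.* In case 2 we have $\chi=0$, so assume that $R_d^{(0)}\ne0$. Then (2.3) gives $\nu_k\le\mu_k/\mu_0$.

In case 1, compactness gives $\|U\|\le c\|\mathcal AU\|$ for all $U\succeq0$. Since $r_p^{(k)}$ is bounded by (2.3), so is $X_k$, and the claim follows.

In case 3, let $G_k=\hat X\bullet S_k+X_k\bullet S^*$. Since $\hat X\succ0$, $\mathcal A^*$ is injective and $R_d^{(k)}$ is bounded, we have $\|y_k-y^*\|\le c(1+G_k)$. The first inequality in (4.8) means that $r^T\Delta y\le0$. Hence (4.5), (4.1) and (1.2) give

$$
G_{k+1}\le(1-\alpha_k)G_k+\alpha_k\hat X\bullet S^*+c\,\alpha_k\mu_k(1+G_k).
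$$

So $\max\{G_k,\hat X\bullet S^*,1\}$ grows by a factor of at most $1+c\,\alpha_k\mu_k$ at step $k$. As $\sum\alpha_k\mu_k<\infty$ by Lemma 4.3, both $G_k$ and $y_k$ are bounded.

Put $(\tilde y,\tilde S)=(1-\nu)(y^*,S^*)+\nu(y_0,S_0)$. Then $S-\tilde S=-\mathcal A^*(y-\tilde y)$, so $(X-X^*)\bullet(S-\tilde S)=r_p^T(y-\tilde y)$. It follows that

$$
\nu X\bullet S_0\le X\bullet\tilde S\le n\mu+\nu X^*\bullet S_0+\|r_p\|\|y-\tilde y\|\le c\mu.
$$

Since $S_0\succ0$, this bounds $\nu\|X\|/\mu$. □

The central step is the following descent inequality. It controls both the number of iterations and the length of the dual path.

**Proposition 4.4.** *Under assumption A and option (Z), let $\hat X$ be any primal feasible point. There are $c_1,c_2>0$ such that $\Phi_k=c_1\hat X\bullet S_k+c_2\mu_k$ satisfies*

$$
\mu_k\left(1+\|y_{k+1}-y_k\|\right)\le\Phi_k-\Phi_{k+1}\qquad\text{for all }k. \tag{4.9}
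$$

*Proof.* Let $q=(\chi+\sqrt n)^2/\gamma_1$. Lemma 4.1 gives $\|R_d\|_W\le\chi\sqrt{\mu/\gamma_1}$, and (4.8) gives $\|\mathcal A^*\Delta y\|_W\le\sqrt Q$. By the definition of $d$,

$$
Q=b^T\Delta y+(WR_d-\sigma\mu S^{-1})\bullet\mathcal A^*\Delta y\le b^T\Delta y+\sqrt{q\mu Q}.
$$

Hence

$$
Q\le2b^T\Delta y+q\mu. \tag{4.10}
$$

By (2.1) and Lemma 4.1, both $\|\Delta S\|_W$ and $\|\Delta X\|_{W^{-1}}$ are at most $\sqrt Q+\sqrt{q\mu}$. So $N\le4(Q+q\mu)$, and (4.2) gives $\mu\le c\,\alpha(Q+\mu)$. By (4.8), we also have $\mu\|y_{k+1}-y_k\|\le c\,\alpha Q$. Adding these two bounds and using (4.10), we obtain for some $c_1>0$

$$
\mu\left(1+\|y_{k+1}-y_k\|\right)\le c_1\alpha\,b^T\Delta y+c\,\alpha\mu.
$$

Finally, by (2.3),

$$
\alpha\,b^T\Delta y=\alpha\hat X\bullet(R_d-\Delta S)\le\hat X\bullet(S_k-S_{k+1})+c\,\alpha\mu.
$$

The first inequality of Lemma 4.3 completes the proof. □

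**Theorem 4.1.** *Let assumption A hold, and run the IIP-CG Method with option (Z).*

*(a) We have $\sum_k\mu_k<\infty$ and $\mu_k\|y_k\|\to0$. Both $C\bullet X_k$ and $b^Ty_k$ converge to $v_D$.*

*(b) If (1.1) is also solvable, there are $c>0$ and $\zeta\in(0,1]$ such that, for all $k$,*

$$
\mu_k\le\mu_0e^{1-k/c},\qquad \sum_{j<k}\|y_{j+1}-y_j\|\le c\left(1+\ln\frac{\mu_0}{\mu_k}\right),
$$

$$
\operatorname{dist}(y_k,Y^*)\le c\,\mu_k^\zeta\left(1+\ln\frac{\mu_0}{\mu_k}\right).
$$

*Proof.* (a) Since $\Phi_k\ge0$, the left-hand sides of (4.9) are summable. In particular $\sum\mu_k<\infty$. As $\mu_k$ decreases, for $k>i$ we have

$$
\mu_k\|y_k-y_i\|\le\sum_{j\ge i}\mu_j\|y_{j+1}-y_j\|.
$$

Letting $k\to\infty$ and then $i\to\infty$ gives $\mu_k\|y_k\|\to0$. By (2.3) and Proposition 4.3,

$$
C\bullet X_k-b^Ty_k=n\mu_k+X_k\bullet R_d^{(k)}-y_k^Tr_p^{(k)}\to0.
$$

For any feasible $\hat X$ and $\hat y$,

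$$
C\bullet X_k\ge b^T\hat y-\hat y^Tr_p^{(k)},\qquad b^Ty_k\le C\bullet\hat X-\hat X\bullet R_d^{(k)}.
$$

Thus $\liminf C\bullet X_k\ge v_D$ and $\limsup b^Ty_k\le v_P$. In case 1 the dual problem is strictly feasible, so $v_P=v_D$, and the same equality holds in case 3. In case 2 we have $b^Ty_k\le v_D$ for all $k$. This proves (a).

(b) Take $\hat X=X^*$ in Proposition 4.4. For $z\in Y^*$, put $S_z=C-\mathcal A^*z$, so that $X^*\bullet S_z=0$. Since $S-S_z=-\mathcal A^*(y-z)-R_d$, expanding $(X-X^*)\bullet(S-S_z)$ gives

$$
X^*\bullet S+X\bullet S_z=n\mu-r_p^T(y-z)+(X-X^*)\bullet R_d.
$$

Choose $z$ nearest to $y_k$. By (2.3) and Proposition 4.3,

$$
X^*\bullet S_k\le c\,\mu_k\left(1+\operatorname{dist}(y_k,Y^*)\right). \tag{4.11}
$$

Next, $C-\mathcal A^*y_k=S_k+R_d^{(k)}$ and $v_D-b^Ty_k=X^*\bullet(S_k+R_d^{(k)})$. So the function $\varphi$ defined in the Appendix satisfies $\varphi(y_k)\le c\,\mu_k(1+\|y_k\|)$. Lemma 6.1 then gives

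$$
\operatorname{dist}(y_k,Y^*)\le c\,\mu_k^\zeta(1+\|y_k\|). \tag{4.12}
$$

Define $\ell_k=\sum_{j<k}(1+\|y_{j+1}-y_j\|)$. For $j\ge1$ we have $1+\|y_j\|\le c\,\ell_j$. Hence (4.11) and (4.12) imply $\Phi_j/\mu_j\le c(1+\mu_j^\zeta\ell_j)$. Divide (4.9) by $\mu_k$, sum, and apply Lemma 4.3 to get

$$
\ell_k\le c(1+t_k)+c\sum_{j=1}^{k-1}\delta_j\mu_j^\zeta\,\ell_j.
$$

The sequence $t_k$ is nondecreasing, and $\sum_j\delta_j\mu_j^\zeta\le\mu_0^\zeta/\zeta$. The discrete Gronwall inequality therefore gives $\ell_k\le c(1+t_k)$.

Since $\ell_k=k+\sum_{j<k}\|y_{j+1}-y_j\|$, the first two bounds follow. The third follows from (4.12). □

Problem (4.6) displays all three behaviors when $n$ and $\rho$ are large and $\alpha_k=\hat\alpha_k$. Suitable residuals make the method stall, exact directions send $\operatorname{dist}(y_k,Y^*)$ to infinity, and truncated CG sends it to zero R-linearly.

### 4.3. Convergence with option (R)

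With option (R), assumption A is unnecessary and the logarithmic growth disappears.

**Theorem 4.2.** *Let $(X^*,y^*,S^*)$ solve (1.1). Run the IIP-CG Method with option (R), $\alpha_k=\hat\alpha_k$ and $\eta_k\le\bar\eta$. Put $D=\|y^*-y_0\|$ and*

$$
K=\max\left\{\frac{X^*\bullet S_0+X_0\bullet S^*}{X_0\bullet S_0},\ \frac{2/\gamma_1+\bar\eta D}{\omega}\right\}.
$$

*Then, for all $k$,*

$$
\|y_k-y_0\|\le\sqrt m\left(2D+\frac{4nK^2}{\gamma_1\underline\eta}\right),\qquad k\le\frac{5Kn^{3/2}}{\kappa(1-\beta)}\left(1+\ln\frac{\mu_0}{\mu_k}\right). \tag{4.13}
$$

*Moreover, $\operatorname{dist}(y_k,Y^*)\le c\,\mu_k^\zeta$ for some $\zeta\in(0,1]$.*

*Proof.* The vector $w=y_k+\Delta y-y_0$ is the truncated CG iterate, started from zero, for $Mw=f$ with $f=d+M(y_k-y_0)$. In particular $r^Tw=0$. For $G_k=X^*\bullet S_k+X_k\bullet S^*$, identity (4.5) becomes

$$
G_{k+1}=(1-\alpha)G_k+\alpha\left[\sigma n\mu+\Delta X\bullet\Delta S+r^T(y_0-y^*)\right]. \tag{4.14}
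$$

By (4.1) and (1.2), the bracket is at most $(2/\gamma_1+\bar\eta D)n\mu\le\omega Kn\mu$. Induction with (4.3) gives

$$
G_k\le Kn\mu_k\qquad\text{for all }k. \tag{4.15}
$$

We apply (3.2) with $z=y^*-y_0$. Since $\mathcal A^*(y_k-y^*)=S^*-S-R_d$ and $WS=X$,

$$
f-Mz=\mathcal A\left(X^*+WS^*-X-\sigma\mu S^{-1}\right).
$$

The Cauchy–Schwarz inequality gives $\|\mathcal AU\|_{M^{-1}}\le\|U\|_{W^{-1}}$ for every $U$. So Lemma 4.1, (4.15) and $K\ge2$ yield

$$
\|f-Mz\|_{M^{-1}}\le\frac{G_k}{\sqrt{\gamma_1\mu}}+2\sqrt{\frac{n\mu}{\gamma_1}}\le2Kn\sqrt{\frac{\mu}{\gamma_1}}.
$$

As $\tau=\eta n\mu\ge\underline\eta n\mu$, (3.2) shows that $\|w\|$ obeys the first bound in (4.13). The same bound holds for $y_{k+1}-y_0=(1-\alpha)(y_k-y_0)+\alpha w$, by induction.

For the second bound, solve (4.14) for $\alpha\Delta X\bullet\Delta S$ and substitute in (4.1). This gives

$$
\alpha N\le2(G_k-G_{k+1})+\alpha n\mu\left(1/\gamma_1+2+2\bar\eta D\right)\le2(G_k-G_{k+1})+2Kn\,\alpha\mu.
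$$

By Lemma 4.3 and (4.15),

$$
\sum_{j<k}\frac{\alpha_jN_j}{\mu_j}\le2Kn(1+t_k)+\frac{2Kn\,t_k}{1-\beta}.
$$

Summing (4.2) over $j<k$, and using $\sum_{j<k}\alpha_j\le t_k/(1-\beta)$ and $\kappa<1$, we obtain the second bound in (4.13).

Finally, (4.15) and (2.3) imply $\varphi(y_k)\le c\,\mu_k$. Since $\{y_k\}$ is bounded, Lemma 6.1 gives the last assertion. □

For a standard starting point with $\rho\ge(\operatorname{tr}X^*+\operatorname{tr}S^*)/n$, we have $K=O(1+\bar\eta\|y^*\|)$. A gap of $\varepsilon\le X_0\bullet S_0/2$ is then reached within

$$
O\left((1+\bar\eta\|y^*\|)\,n^{3/2}\ln(X_0\bullet S_0/\varepsilon)\right)
$$

iterations. For bounded $\bar\eta\|y^*\|$, this improves on the orders $n^{5/2}$ of [2], for exact directions, and $n^2$ of [17].

## 5. Practical considerations

Theorem 4.1 holds for any solver that guarantees (1.2) and (4.8). We give two examples, both started from zero and stopped at the first iterate satisfying (1.2).

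The first is the Conjugate Residual method, used for SDP in [14]. Its $j$th residual is the shortest vector in the affine hull of the orthogonal vectors $s_0,\dots,s_j$. Its $j$th iterate is therefore a convex combination of $w_0,\dots,w_j$. If it stops at index $j$, then $\|s_i\|>\tau$ for all $i<j$, so each of $w_0,\dots,w_j$ satisfies (4.8). Both conditions in (4.8) are convex in $\Delta y$, so they hold for the combination as well.

The second is CG with a positive definite preconditioner $P_k$. Applying (3.3) to $P_k^{-1/2}M_kP_k^{-1/2}$ gives (3.1) with $\sqrt{m\operatorname{cond}(P_k)}$ in place of $\sqrt m$. So Theorem 4.1 holds if the numbers $\operatorname{cond}(P_k)$ are bounded. For arbitrary preconditioners the first inequality in (4.8) survives. Then (4.9) holds without the term $\|y_{k+1}-y_k\|$, and we still have $\sum\mu_k<\infty$ under assumption A.

The results count outer iterations and assume exact arithmetic. For option (Z), the constants depend on the data and are not explicit. We do not know whether Theorem 4.1(b) holds for every solvable problem without assumption A, or whether its logarithmic bound on the multipliers is sharp.

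## 6. Appendix

Let (1.1) be solvable, and define

$$
\varphi(y)=\max\{0,\ -\lambda_{\min}(C-\mathcal A^*y),\ v_D-b^Ty\},
$$

so that $Y^*=\{y:\varphi(y)=0\}$. The following is a variant, valid for unbounded $y$, of the Hölder error bound of Sturm [13].

**Lemma 6.1.** *There are $c>0$ and $\zeta\in(0,1]$ such that, for all $y\in\mathbb R^m$,*

$$
\frac{\operatorname{dist}(y,Y^*)}{1+\|y\|}\le c\left(\frac{\varphi(y)}{1+\|y\|}\right)^\zeta.
$$

*Proof.* For $t\ge0$, let

$$
\psi(t)=\sup\left\{\frac{\operatorname{dist}(y,Y^*)}{1+\|y\|}:\ \varphi(y)\le t(1+\|y\|)\right\}.
$$

This function is bounded, $\psi(0)=0$, and it is semialgebraic by the Tarski–Seidenberg theorem.

We claim that $\psi(t)\to0$ as $t\downarrow0$. Otherwise there are points $y_i$ with $\varphi(y_i)/(1+\|y_i\|)\to0$ and $\operatorname{dist}(y_i,Y^*)/(1+\|y_i\|)\ge\epsilon>0$. A finite accumulation point would lie in $Y^*$, which is impossible. So along a subsequence, $\|y_i\|\to\infty$ and $y_i/\|y_i\|\to u$, where $-\mathcal A^*u\succeq0$ and $b^Tu\ge0$. Then $y^*+\|y_i\|u\in Y^*$, and hence $\operatorname{dist}(y_i,Y^*)=o(\|y_i\|)$. This contradiction proves the claim.

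A semialgebraic function of one variable is piecewise continuous, so $\psi$ is continuous on some interval $[0,t_0]$. The Łojasiewicz inequality [3, section 2.6] gives $\psi(t)\le c\,t^\zeta$ on this interval, for some $\zeta\in(0,1]$. Since $\psi$ is bounded, the estimate extends to all $t\ge0$ after enlarging $c$. □
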